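# How Many Experts Can a Bounded Top-K Router Use? Sharp Approximation Rates for Sparse Softmax Gating Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-K sparse softmax gating lets a mixture of experts grow while the number of active experts stays fixed. We ask what this growth achieves when the gating slopes have norm at most $R$. We study the Gaussian model of Nguyen, Akbarian, Yan and Ho, which selects experts by linear scores and adds the gating biases afterwards. The targets are smooth limits of top-$K$ models on $\mathbb R^d$, and the fitted model activates $\overline K$ of its $k$ experts. We determine the exact order of the worst-case approximation error in $k$ and $R$. Let $m=\lfloor\overline K/K\rfloor$. For Lipschitz targets and the mean Hellinger distance, the order is $k^{-1/(d-1)}+R^{-m/(2m+1)}$ if $m<d$, and $k^{-1/(d-1)}+\sqrt{\log R/R}$ if $m\ge d$. Adding experts therefore stops helping at a point set by the router norm, and the order of the remaining error improves only when $\overline K$ reaches a new multiple of $K$. With unrestricted $k$ and $R$, all targets can be approximated uniformly if and only if $\overline K\ge dK$. We also find how fast $R$ must grow for maximum likelihood to attain the minimax rate up to logarithms.

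## 1 Introduction

A mixture of experts (MoE) combines several regression models with input-dependent weights (Jacobs et al., 1991). Its sparse version evaluates only the experts with the largest scores (Shazeer et al., 2017), so that capacity can be raised by enlarging the pool. Nguyen et al. (2024) gave a statistical analysis of the top-K sparse softmax gating Gaussian MoE. They keep all parameters in a compact set, and they distinguish the number $K$ of experts active in the truth from the number $\overline K$ active in the fit. Their framework suggests a question: *on a compact parameter space, how far can additional experts reduce the error, and how does the answer depend on $\overline K$?*

The classical approximation results concern dense gates whose parameters may grow (Jiang and Tanner, 1999; Norets, 2010). For sparse gates, Boix-Adserà and Rigollet (2025) separate architectures by granularity, and Su et al. (2026) count routing regions. Tran Huu et al. (2026) study the discontinuities of the gate, while Rastegar (2026) compares soft and hard routing through the input mass near ties. He et al. (2026) and Ghosh et al. (2026) prove oracle inequalities, and Nguyen et al. (2026) prove a finite-sample density rate for top-K maximum likelihood. We know of no earlier sharp approximation rate in terms of the router norm that allows arbitrarily many experts.

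**Problem setup.** Let $f(\cdot|\mu,\sigma)$ be the Gaussian density with mean $\mu$ and variance $\sigma$. For a finite list of experts $G=(\beta_{0i},\beta_{1i},a_i,b_i,\sigma_i)_i$, let $S(x)$ index the $\overline K$ largest scores $\beta_{1i}^\top x$, with ties broken by index. The model of Nguyen et al. (2024) is

$$g_G(y|x)=\sum_{i\in S(x)}\frac{\exp(\beta_{1i}^\top x+\beta_{0i})}{\sum_{l\in S(x)}\exp(\beta_{1l}^\top x+\beta_{0l})}\,f(y|a_i^\top x+b_i,\sigma_i).\tag{1}$$

Write $x=ru$ with $r=\|x\|$. Since the biases play no part in the selection, $S(x)$ depends only on $u$. Every top-$K$ model therefore has the form

$$g_*(y|ru)=\sum_{j=0}^{K-1}\frac{\exp(\beta^*_{1j}(u)r+\beta^*_{0j}(u))}{\sum_{l=0}^{K-1}\exp(\beta^*_{1l}(u)r+\beta^*_{0l}(u))}\,f\big(y\,|\,a^*_j(u)r+b^*_j(u),\sigma^*_j(u)\big),\tag{2}$$

with scalar coefficient functions on the unit sphere. We call (2) a *radial field* and take smooth radial fields as targets. By Theorem 2 below, they are limits of top-$K$ models as the pool and the router grow.

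**Universal assumptions.** Throughout, $d\ge2$ and $\overline K\ge K\ge2$.

**(U.1) Inputs.** $X$ is supported on $\{1\le\|x\|\le2\}\subset\mathbb R^d$, where its density is bounded above and away from zero.

**(U.2) Parameters.** Fix $B\ge2$. The class $\mathcal O_k(R)$ consists of lists of at least $\overline K$ and at most $k$ experts with
$$\|\beta_{1i}\|\le R,\qquad |\beta_{0i}|,\ \|a_i\|,\ |b_i|\le B,\qquad 1/B\le\sigma_i\le B.$$
Setting $k=\infty$ or $R=\infty$ denotes the union over finite values.

**(U.3) Targets.** In (2), the variances take values in $[1/2,2]$ and the other coefficients in $[-1,1]$. For $0<\alpha\le1$, the class $\mathcal H_\alpha$ consists of the fields in which every coefficient function $\phi$ satisfies $|\phi(u)-\phi(u')|\le\|u-u'\|^\alpha$.

With $h$ the Hellinger distance and $1\le p\le\infty$, define
$$\mathcal L_p(g,g')=\big\|h(g(\cdot|X),g'(\cdot|X))\big\|_{L^p},\qquad \mathcal A_p(k,R)=\sup_{g_*\in\mathcal H_\alpha}\ \inf_{G\in\mathcal O_k(R)}\mathcal L_p(g_G,g_*).$$
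The loss of Nguyen et al. (2024) is $\mathcal L_1$.

**Challenge discussion.** **(1)** Rescaling the slopes does not change the selection, so a bounded router can produce arbitrarily fine partitions. Counting parameters or regions gives no lower bound when $k=\infty$. **(2)** When $\overline K>K$, several fitted experts can share one true component and correct each other's errors. A lower bound must allow for these cancellations.

**Contributions.** Table 1 summarizes the approximation results.

**1. Exact-specified settings ($\overline K=K$).** For one explicit analytic target, the best $\mathcal L_1$ error over all pool sizes has order $R^{-1/3}$.

**2. Over-specified settings ($\overline K>K$).** We find the order of $\mathcal A_p(k,R)$ for every $\overline K$, $\alpha$ and $p$, including its logarithmic factor. This gives the threshold $\overline K=dK$ for uniform approximation, and the router norm needed for rate-optimal estimation.

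**Table 1.** Orders for $\alpha=p=1$, and whether all targets can be approximated uniformly.

| Active experts | Error at $k=\infty$ | Pool size at saturation | Uniform approximation |
|---|---|---|---|
| $K\le\overline K<2K$ | $R^{-1/3}$ | $R^{(d-1)/3}$ | no |
| $mK\le\overline K<(m+1)K$, $m<d$ | $R^{-m/(2m+1)}$ | $R^{m(d-1)/(2m+1)}$ | no |
| $\overline K\ge dK$ | $\sqrt{\log R/R}$ | $(R/\log R)^{(d-1)/2}$ | yes |

**High-level proof ideas.** If the true weights vary along a ray, an accurate fit must use groups of $K$ experts with different scores. The gate has room for $m=\lfloor\overline K/K\rfloor$ groups, so it errs wherever $m+1$ groups compete. The largest score is a convex function. We show that, on an $m$-dimensional cube, either such a competition occurs or this function is nearly affine on long convex pieces. At angular resolution $\lambda$, the first alternative spoils a fraction $(R\lambda^2)^{-m}$ of the inputs. The second costs an error $\lambda^\alpha$. A randomly weighted partition of the sphere matches the resulting bound.

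**Organization.** Sections 2 and 3 treat the exact-specified and over-specified settings. Section 4 gives practical implications and Section 5 concludes. All proofs are in the appendices.

**Notations.** We write $D=d-1$ and $m=\lfloor\overline K/K\rfloor$. We use $h^2(f_1,f_2)=\frac12\int(\sqrt{f_1}-\sqrt{f_2})^2$ and $V(f_1,f_2)=\frac12\int|f_1-f_2|$, so that $V^2\le2h^2\le\mathrm{KL}$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,K,\overline K,B,\alpha,p$ and the bounds in (U.1). For a cube $W$, the cube $cW$ is concentric with it and $c$ times as wide. The symbol $\operatorname{avg}_P$ denotes the average over $P$ in its own dimension.

## 2 Exact-specified Settings

In this section we show that the error saturates even for a fixed analytic target. We first introduce the targets and coordinates used in all our lower bounds.

Let $\kappa=1/(2K)$. For a function $\sigma$ from the sphere to $[1/2,2]$, put
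$$g_\sigma(y|x)=\sum_{j=0}^{K-1}\frac{e^{-j\kappa x_1}}{\sum_{l=0}^{K-1}e^{-l\kappa x_1}}\,f(y|j/K,\sigma(u)).\tag{3}$$
This field belongs to $\mathcal H_\alpha$ whenever $\sigma$ satisfies the Hölder condition in (U.3).

**Scores and deficits.** Use the coordinates $x=t(1,v)$, with $t\in[1,3/2]$ and $v\in Q=[0,(4D)^{-1/2}]^D$. Each $v$ labels a ray, and we write $\sigma(v)$ for the variance on it. Define
$$s_i(v)=\beta_{1i}^\top(1,v),\qquad H=\max_i s_i,\qquad \Delta_i=H-s_i.$$
We call $\Delta_i$ the *deficit* of expert $i$. The active experts have weights proportional to $e^{\beta_{0i}-t\Delta_i(v)}$. The error along the ray is
$$\operatorname{err}(v)=\int_1^{3/2}V\big(g_G(\cdot|t(1,v)),g_\sigma(\cdot|t(1,v))\big)\,dt.$$
Assumption (U.1) and Jensen's inequality give
$$\mathcal L_p(g_G,g_\sigma)\gtrsim\|\operatorname{err}\|_{L^p(Q)}.\tag{4}$$

The next lemma describes a well-fitted ray. It holds for every $\overline K\ge K$.

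**Lemma 1.** *For each $\epsilon>0$ there is $\eta>0$, independent of $G$, $k$, $R$, $\sigma$ and $v$, with the following property. If $\operatorname{err}(v)\le\eta$, then the set $I(v)=\{i:\Delta_i(v)\le3\kappa/4\}$ satisfies:*

*(i) $|I(v)|\le\overline K-K+1$;*

*(ii) $I(v)$ does not contain $m+1$ experts whose deficits are pairwise at least $\epsilon$ apart;*

*(iii) $|b_i|\le1/4$ for all $i\in I(v)$.*

The proof is in Appendix B.1. When $\overline K=K$, part (i) requires the leading expert to win by a fixed margin. That margin vanishes whenever the lead changes hands, and the router norm limits how quickly it can reopen.

**Theorem 1 (Saturation at a fixed target).** *Let $\overline K=K$, $1\le p<\infty$ and $\sigma(u)=1+u_2/2$. For $R\ge2$,*
$$\inf_{G\in\mathcal O_\infty(R)}\mathcal L_p(g_G,g_\sigma)\asymp R^{-1/(2+p)}.$$

The upper bound is proved in Appendix A and the lower bound in Appendix B.5.

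The obstruction comes from the dependence of the true weights on the radius. Suppose instead that all $\beta^*_{1j}$ vanish. For each point $z$ of a net on the sphere, take $K$ consecutively numbered experts with common slope $Rz$ that reproduce the target along the ray through $z$. Each group is then selected as a block, and any $R>0$ gives uniform error $O(k^{-\alpha/D})$.

## 3 Over-specified Settings

We now allow any $\overline K\ge K$. Spare active experts let neighboring groups overlap, so that one can fade out while another takes over. The next lemma shows when an overlap of $m+1$ groups is forced.

Call a convex set $P$ *flat* if some affine function $\ell$ satisfies $0\le\ell-H\le\kappa/8$ on $P$.

**Lemma 2.** *Let $m\le D$, let $W\subset Q$ be an $m$-dimensional cube, and put $\epsilon=\kappa/(8m)$. At least one of the following holds.*

*(a) At some point of $W$, there are $m+1$ experts with deficits $0,\epsilon,\dots,m\epsilon$.*

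*(b) $W$ is tiled by finitely many flat polytopes whose vertices all lie on the relative boundary of $W$.*

The proof is in Appendix B.2. To state the main result, define the *resolution* of the router by
$$\delta(R)=\begin{cases}R^{-m/(2m+\alpha p)},& m<d,\\ \sqrt{\log R/R},& m\ge d.\end{cases}$$
The first expression is read as $1$ when $p=\infty$.

**Theorem 2 (Approximation rate).** *For $1\le p\le\infty$, $\overline K\le k\le\infty$ and $2\le R<\infty$,*
$$\mathcal A_p(k,R)\asymp\big(k^{-1/D}+\delta(R)\big)^\alpha .$$

**Theorem 3 (Uniform approximation).** *If $\overline K\ge dK$, every radial field with continuous coefficients in the ranges of (U.3) is an $\mathcal L_\infty$ limit of models in $\mathcal O_\infty(\infty)$. If $\overline K<dK$, there is $g_*\in\mathcal H_1$ with*
$$\inf_{G\in\mathcal O_\infty(\infty)}\mathcal L_\infty(g_G,g_*)>0.$$

Both theorems are proved in Appendices A and B.5. We add two remarks.

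**(i)** The factor $d$ is the number of cells that meet at a vertex of a generic partition of the sphere, as in Lebesgue's covering theorem. Below this threshold, a large router can shrink the set of badly fitted inputs but cannot remove it.

**(ii)** The logarithm for $m\ge d$ is necessary. A leading expert eventually leaves the active set, and just before it does, it has no partners below it. The resulting error is small only if its weight is already polynomially small.

Finally, we turn to estimation from $n\ge2$ independent samples. Let $\widehat G_n\in\mathcal O_k(R)$ be a measurable maximum likelihood estimator (MLE). Since the likelihood is discontinuous, we only require its total log-likelihood to be within $1$ of the supremum.

**Theorem 4 (Density estimation rate).** *Take $p=2$ in the definition of $\delta(R)$. For finite $k\ge\overline K$ and $R\ge2$,*
$$\sup_{g_*\in\mathcal H_\alpha}\mathbb E\,\mathcal L_2^2(g_{\widehat G_n},g_*)\lesssim\big(k^{-1/D}+\delta(R)\big)^{2\alpha}+\frac{k\log(nkR)}{n}.$$
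*Let $R=n^\theta$ with $\theta>0$ fixed, and let $k\asymp n^{D/(2\alpha+D)}$. Up to logarithmic factors, the worst-case risk is then*
$$n^{-2\alpha\min\{1/(2\alpha+D),\ \theta\nu\}},\qquad \nu=\begin{cases}m/(2m+2\alpha),&m<d,\\ 1/2,&m\ge d.\end{cases}$$
*No estimator with values in $\mathcal O_\infty(R)$ has a better exponent.*

The proof is in Appendix C.

## 4 Practical Implications

**1. The router norm limits the useful pool.** Beyond order $\delta(R)^{-D}$ experts, further experts improve the worst-case error by at most a constant factor. This is relevant to methods that discourage large router logits, such as the z-loss of Zoph et al. (2022). Our lower bounds include routers without biases.

**2. Active experts help in multiples of $K$.** Raising $\overline K$ from $K$ to $2K-1$ leaves the order of the error unchanged. Each further multiple of $K$ improves it, up to $dK$.

**3. The parameter space must grow with the sample.** The MLE of Theorem 4 attains the minimax exponent exactly when $\theta\ge(2+2\alpha/m)/(2\alpha+D)$ for $m<d$, and when $\theta\ge2/(2\alpha+D)$ for $m\ge d$. With fixed $R$ and $\overline K$, it is inconsistent for some targets however the pool grows.

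## 5 Conclusion and Future Directions

We have determined how the pool size, the router norm and the number of active experts jointly control approximation by the top-K sparse softmax gating Gaussian MoE.

The results hold in fixed dimension, for bounded biases, linear experts and inputs away from the origin. Unbounded biases would create sharp transitions within a ray, and our lower bounds do not cover that case. Gates that use the bias in the selection also need a separate analysis, because their active sets change along rays. Finally, it remains open how the constants depend on $d$ and $\overline K$.

## Appendix A. Proofs of the Upper Bounds

We place one group of $K$ experts at each point of a net and perturb the groups' scores to avoid multiple near-ties. Removing degeneracies by weights, and by the local lemma, are ideas from mesh generation (Cheng et al., 2000; Boissonnat et al., 2015).

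**Step 1: Construction.** Let $R^{-1/2}\le\lambda\le\lambda_0$, where $\lambda_0$ is a small constant. Take a maximal $\lambda$-separated set of *sites* on the unit sphere. It has $O(\lambda^{-D})$ points. Give each site $z$ a number $\xi_z\in[0,1]$, to be chosen later, and set
$$q_z(u)=(R-1)(1-\lambda^2\xi_z)\,z^\top u,\qquad \Lambda=(R-1)\lambda^2\ge1/2.$$
For $j=0,\dots,K-1$, the group at $z$ contains the expert with
$$\beta_1=\big[(R-1)(1-\lambda^2\xi_z)+\beta^*_{1j}(z)\big]z,\qquad (\beta_0,a,b,\sigma)=\big(\beta^*_{0j}(z),\,a^*_j(z)z,\,b^*_j(z),\,\sigma^*_j(z)\big).$$
These parameters satisfy (U.2). At a unit vector $u$, each score in the group is within $1$ of $q_z(u)$.

Let $q_{(1)}\ge q_{(2)}\ge\cdots$ be the ordered site scores. We have
$$\big|q_z(u)-(R-1)(1-\|u-z\|^2/2)\big|\le\Lambda,$$
and at least $\overline K+1$ sites lie within $O(\lambda)$ of $u$. Hence every site with $q_z(u)\ge q_{(\overline K+1)}(u)-2$ lies within $C_1\lambda$ of $u$, for a constant $C_1$. This covers the first $m+1$ sites and every site with an active expert.

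**Step 2: Pointwise error.** Put $\gamma(u)=q_{(1)}(u)-q_{(m+1)}(u)$. At most $mK\le\overline K$ experts have a score above $q_{(m+1)}+1$. Thus every group with $q_z>q_{(m+1)}+2$ is entirely active.

An expert in a partly active group therefore has score at most $q_{(m+1)}+3$, whereas the largest score is at least $q_{(1)}-1$. Since $1\le r\le2$, the partly active groups have total weight $O(e^{-\gamma(u)})$.

Now take an entirely active group and normalize its weights within the group. The common term $rq_z(u)$ cancels. The remaining logits, the means and the variances differ from those of $g_*(\cdot|ru)$ by $O(\lambda^\alpha)$. By the log-sum inequality, the KL divergence from the target to this group's mixture is $O(\lambda^{2\alpha})$. The divergence from the target to any single expert is $O(1)$. Convexity in the second argument gives
$$\mathrm{KL}\big(g_*(\cdot|ru)\,\|\,g_G(\cdot|ru)\big)\lesssim\lambda^{2\alpha}+e^{-\gamma(u)}.\tag{5}$$

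**Step 3: The case $m<d$.** The upper bound is trivial for $p=\infty$, so let $p<\infty$. Draw the $\xi_z$ independently and uniformly. For fixed $u$, there are $O(1)$ sites within $C_1\lambda$ of $u$. Their scores are independent and have densities at most $2/\Lambda$. A union bound over sets of $m+1$ sites gives
$$\mathbb P(\gamma(u)\le s)\lesssim(s/\Lambda)^m\quad(s>0).$$
Hence $\mathbb E e^{-p\gamma(u)/2}\lesssim\Lambda^{-m}$. By Fubini's theorem and (5), some choice of the $\xi_z$ satisfies
$$\mathcal L_p(g_G,g_*)\le\big\|\sqrt{\mathrm{KL}(g_*\|g_G)}\big\|_{L^p}\lesssim\lambda^\alpha+\Lambda^{-m/p}.\tag{6}$$

**Step 4: The case $m\ge d$.** Draw the $\xi_z$ as before and fix a small $\eta>0$. Let $E_z$ be the event that, at some $u$ within $\lambda$ of $z$, there are $d+1$ sites within $(C_1+1)\lambda$ of $z$ whose scores lie in an interval of length $\eta\Lambda$.

Differences of these scores are $O(\Lambda/\lambda)$-Lipschitz. The cap around $z$ has an $\eta\lambda$-net with $O(\eta^{-D})$ points. On $E_z$, some $d+1$ scores lie within $O(\eta\Lambda)$ of each other at a net point. Therefore
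$$\mathbb P(E_z)\lesssim\eta^{-D}\eta^{d}=\eta.$$

Each $E_z$ is mutually independent of all but at most $N$ of the other events, where $N\ge1$ is a constant independent of $\eta$. The local lemma (Erdős and Lovász, 1975) states that all the events can be avoided if $4N\max_z\mathbb P(E_z)\le1$. For a small constant $\eta$, we can thus arrange $\gamma\ge\eta\Lambda$ everywhere. Then (5) gives
$$\sup_x\sqrt{\mathrm{KL}\big(g_*(\cdot|x)\|g_G(\cdot|x)\big)}\lesssim\lambda^\alpha+e^{-\eta\Lambda/2}.\tag{7}$$

**Step 5: Choice of scale.** Take $\lambda=C(k^{-1/D}+\delta(R))$ with $C$ large. If $\lambda>\lambda_0$, any model gives the claimed bound, because the divergences are bounded. Otherwise the construction uses at most $k$ experts, and the right side of (6) or (7) is $O(\lambda^\alpha)$. This proves the upper bounds in Theorems 1 and 2.

For continuous coefficients, (7) holds with $\lambda^\alpha$ replaced by a quantity that tends to zero with $\lambda$. Letting $\lambda\to0$ and $R\lambda^2\to\infty$ proves the first part of Theorem 3. ∎

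## Appendix B. Proofs of the Lower Bounds

We use the identifiability theorem of Teicher (1963): a finite mixture of univariate Gaussians determines its mixing measure.

### B.1 Proof of Lemma 1

Suppose the lemma fails along a sequence of models, targets and rays with $\operatorname{err}(v)\to0$. Write $\bar a_i=a_i^\top(1,v)$. After passing to a subsequence, the values $\sigma(v)$ converge to some $\bar\sigma$, the parameters $(\beta_{0i},\bar a_i,b_i,\sigma_i)$ of the $\overline K$ active experts converge, and their deficits converge in $[0,\infty]$. Experts with infinite limiting deficit have limiting weight zero. By Scheffé's lemma and continuity in $t$, the limiting mixture equals the limiting target for all $t\in[1,3/2]$.

Consider an expert with finite limiting deficit. By identifiability, for every $t$ the pair $(\bar a_it+b_i,\sigma_i)$ is one of the pairs $(j/K,\bar\sigma)$. Thus $\bar a_i=0$ and $b_i=j/K$ for one $j$, which we call its *type*. Let
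$$Z_j(t)=\sum_{i\text{ of type }j}e^{\beta_{0i}-t\Delta_i}.$$
Matching the weights gives $Z_j(t)=e^{-j\kappa t}Z_0(t)>0$. Distinct exponentials are linearly independent, so the set of deficits of type $j$ is the set of deficits of type $0$ shifted by $j\kappa$.

Each of the types $1,\dots,K-1$ therefore contains an active expert, and all their deficits are at least $\kappa$. Far along the sequence, $I(v)$ consists only of active experts of type $0$. This gives (i) and (iii). All $K$ types have the same number of distinct deficits, so type $0$ has at most $m$. This gives (ii), and we have a contradiction. ∎

### B.2 Proof of Lemma 2

Subdivide the facets of $W$ into polytopes on which $H$ is affine. Let $\Gamma$ be the lower convex hull of the points $(w,H(w))$, where $w$ ranges over their vertices. Then $\Gamma\ge H$ on $W$, with equality on the boundary. Moreover, $\Gamma$ is piecewise affine and its cells have all their vertices on the boundary. If $\Gamma-H\le\kappa/8$ throughout $W$, then (b) holds.

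Otherwise there are a point $z_0$ and an affine piece $\ell$ of $\Gamma$ with $(\ell-H)(z_0)>\kappa/8$. Note that $\ell\le H$ on the boundary. Let $i_0$ have the largest score at $z_0$. For $l=0,\dots,m$, we construct a point $z_l\in W$ and experts $i_0,\dots,i_l$ such that, at $z_l$,
$$s_{i_j}-s_{i_0}=j\epsilon\quad(0\le j\le l),\qquad H=s_{i_l},\qquad \ell-s_{i_0}>\kappa/8.$$

These conditions hold for $l=0$. Suppose they hold for some $l<m$. Choose a nonzero direction in $W$ that keeps the $l$ differences $s_{i_j}-s_{i_0}$ constant, and choose its sign so that $\ell-s_{i_0}$ does not decrease. Move from $z_l$ in this direction.

Initially $H-s_{i_0}=l\epsilon$. On reaching the boundary,
$$H-s_{i_0}\ge\ell-s_{i_0}>\kappa/8\ge(l+1)\epsilon.$$
Hence $H-s_{i_0}=(l+1)\epsilon$ at an intermediate point $z_{l+1}$. Let $i_{l+1}$ have the largest score there. This completes the induction, and $z_m$ satisfies (a). ∎

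### B.3 The Highest and Lowest Active Experts

The next lemma shows that experts with well-separated scores cannot correct each other's errors.

Fix $v$ and put $\tau=\kappa/(4\overline K)$. Sort the active experts by deficit, and cut the list wherever consecutive deficits differ by at least $\tau$. Within each block, the deficits vary by less than $\kappa/4$. Let $T(v)$ be the first block, $T'(v)$ the last block, and $\Delta^+(v)$ the largest active deficit. For a nonempty set $J$ of experts, let $\varphi_J(t,v;\xi)$ be the characteristic function, at frequency $\xi$, of the mixture (1) with $S(x)$ replaced by $J$.

**Lemma 3.** *For every target (3) and every $v\in Q$:*

*(i) $\displaystyle\int_1^{5/4}\big|\varphi_{T(v)}(t,v;1)-e^{-\sigma(v)/2}\big|\,dt\lesssim\operatorname{err}(v)$.*

*(ii) If an active expert has $|b_i|\le1/4$ and $\Delta_i(v)>\Delta^+(v)-\tau$, then $\operatorname{err}(v)\gtrsim e^{-2\Delta^+(v)}$.*

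*Proof.* Fix $\xi$. The characteristic functions of the fitted and true components are
$$\chi_i(t)=e^{\mathrm i\xi(\bar a_it+b_i)-\sigma_i\xi^2/2},\qquad \chi_j^*=e^{\mathrm i\xi j/K-\sigma(v)\xi^2/2}.$$
Consider
$$F(t)=\sum_{i\in S}\sum_{j=0}^{K-1}e^{\beta_{0i}-t(\Delta_i+j\kappa)}\big(\chi_i(t)-\chi_j^*\big).$$
This is the difference of the two mixtures' characteristic functions, multiplied by their softmax denominators. The denominators are bounded, so $\int_1^{3/2}|F|\lesssim\operatorname{err}(v)$.

The function $F$ is a sum of $N=2K\overline K$ terms of the form $ce^{\zeta t}$ with $\operatorname{Re}\zeta\le0$. Let $F_1$ collect the terms with $i\in T(v)$ and $j=0$. Their exponents have real parts in $[-\kappa/4,0]$, and these exceed the real parts of all other exponents by at least $\tau$.

We isolate $F_1$ with annihilating filters, as in Prony's method. Let $\mathcal T$ be the shift of $t$ by $\omega=1/(4N)$. Let $P_1$ and $P_2$ be the monic polynomials with roots $e^{\zeta\omega}$, taken over the terms of $F_1$ and of $F-F_1$ respectively. All roots lie in the closed unit disc, and the moduli of the two sets of roots are separated by a positive constant. The resultant of $P_1$ and $P_2$ is therefore bounded away from zero.

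By Cramer's rule, there are polynomials $A_1,A_2$ with bounded coefficients such that $A_1P_1+A_2P_2=1$ and $\deg(A_2P_2)<N$. Since $P_1(\mathcal T)F_1=0$ and $P_2(\mathcal T)(F-F_1)=0$, we obtain
$$F_1=(A_2P_2)(\mathcal T)F.$$
Only shifts of at most $1/4$ occur, so $\int_1^{5/4}|F_1|\lesssim\operatorname{err}(v)$. Dividing by $\sum_{i\in T(v)}e^{\beta_{0i}-t\Delta_i}\ge e^{-B}$ proves (i).

For (ii), multiply $F$ by $e^{t(\Delta^++(K-1)\kappa)}$. All exponents now have nonnegative real part, and the smallest come from $i\in T'(v)$ and $j=K-1$. The same argument with backward shifts gives, for every $\xi$,
$$\int_{5/4}^{3/2}\big|\varphi_{T'(v)}(t,v;\xi)-\chi^*_{K-1}\big|\,dt\lesssim e^{2\Delta^+}\operatorname{err}(v).$$

If (ii) failed, the right side would tend to zero along a sequence. Pass to a subsequence on which $\sigma(v)$ and the parameters and relative deficits in $T'(v)$ converge. The limiting weights are positive. For all $t\in[5/4,3/2]$, the limiting mixture is a single Gaussian with mean $(K-1)/K$. Identifiability forces $b_i=(K-1)/K\ge1/2$ for every member of the block. But the expert in the hypothesis belongs to this block, a contradiction. ∎

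### B.4 The Error on Flat Sets

Let $\psi(w)=\operatorname{dist}(w,\mathbb Z^D)^2$. For $0<\lambda\le1$, define $\sigma_\lambda$ on $Q$ by
$$e^{-\sigma_\lambda(v)/2}=\tfrac12+c_0\lambda^\alpha\psi(v/\lambda).$$
The function $\psi$ is bounded and Lipschitz, so $\lambda^\alpha\psi(\cdot/\lambda)$ has an $\alpha$-Hölder constant bounded independently of $\lambda$. For a small constant $c_0$, McShane's extension followed by truncation extends $\sigma_\lambda$ to the sphere with $g_{\sigma_\lambda}\in\mathcal H_\alpha$.

**Lemma 4.** *There are constants $A\in\mathbb N$ and $\lambda_0>0$ with the following property. For $\lambda\le\lambda_0$ and the target $g_{\sigma_\lambda}$, every flat polytope $P\subset Q$ of diameter at least $6A\lambda$ satisfies*
$$\operatorname{avg}_P\operatorname{err}\gtrsim\lambda^\alpha.$$
*If $\overline K=K$, the same holds with $\alpha=1$ for the target of Theorem 1, provided $P$ is a segment parallel to the first axis of $Q$.*

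*Proof.* **Step 1: Reduction to segments.** Let $[w,w']$ be a diameter of $P$. For $z\in P$, the parallel chord through $(z+w)/2$ also contains $(z+w')/2$. Thus the parallel chords of length at least $3A\lambda$ fill at least a fraction $2^{-D}$ of $P$. At least half of each such chord can be cut into segments of length $3A\lambda$. By Fubini's theorem, it suffices to treat one flat segment of this length. Let $J$ be its middle third.

**Step 2: Only boundedly many experts matter.** Take $\eta$ from Lemma 1 with $\epsilon=1$. If $\operatorname{err}>\eta$ throughout $J$, we are done. Otherwise fix $v_0\in J$ with $\operatorname{err}(v_0)\le\eta$.

Let $\ell$ be the affine function in the definition of flatness. Each $\ell-s_i$ is affine and nonnegative on the whole segment, so its values on $J$ differ by a factor of at most $2$. If $v\in J$ and $i\in T(v)$, then
$$\Delta_i(v_0)\le(\ell-s_i)(v_0)\le2(\ell-s_i)(v)\le2(\kappa/8+\kappa/4)=3\kappa/4.$$
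Hence $T(v)\subset I(v_0)$ for all $v\in J$, and $|I(v_0)|\le\overline K-K+1$.

If $\overline K=K$, then $T(v)$ is one fixed expert $i$. Taking moduli in Lemma 3(i) gives $|\sigma_i-\sigma(v)|\lesssim\operatorname{err}(v)$. For the target of Theorem 1, $\partial\sigma/\partial v_1$ is bounded away from zero on $Q$. This proves the second assertion.

**Step 3: These experts cannot follow the oscillation.** Fix $t\in[1,5/4]$ and a nonempty $T\subset I(v_0)$. Parametrize $J$ by arc length $s$. The function $\operatorname{Re}\varphi_T(t,v;1)$ is a softmax average of the functions
$$e^{-\sigma_i/2}\cos\big(t\,a_i^\top(1,v)+b_i\big).$$
Replace each of them by its tangent line at the midpoint of $J$, and call the resulting average $M_T$. The change is $O(A^2\lambda^2)$.

An equation $M_T=c$ has the form $\sum_{i\in T}(p_i+q_is)e^{\mu_is}=0$ with real coefficients. By repeated use of Rolle's theorem, it has at most $2\overline K$ solutions unless $M_T$ is constant. Let $\Psi_T$ be $(M_T-\frac12)/(c_0\lambda^\alpha)$, truncated to $[0,D]$, an interval containing the range of $\psi$. Counting level crossings shows that $\Psi_T$ has total variation at most $2\overline KD$.

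On any segment, $\psi$ is piecewise strictly convex, so it takes each value finitely often. By periodicity and compactness, there is $c_1>0$ such that
$$\operatorname{avg}_L\ \min_{j\le2^{\overline K}}|\psi-y_j|\ge c_1$$
for every unit segment $L$ and all $y_j\in[0,D]$.

Split $J$ into $A$ segments of length $\lambda$. On each, compare every $\Psi_T$ with its value at the left endpoint. Summing gives
$$\operatorname{avg}_J\ \min_T|\psi(v/\lambda)-\Psi_T(v)|\ge c_1-\frac{2^{\overline K+1}\overline KD}{A}\ge\frac{c_1}2$$
for a large constant $A$. Consequently, for $\lambda\le\lambda_0$,
$$\operatorname{avg}_J\ \min_T\big|\varphi_T(t,v;1)-e^{-\sigma_\lambda(v)/2}\big|\ge\tfrac12c_0c_1\lambda^\alpha-O(A^2\lambda^2)\gtrsim\lambda^\alpha.$$
Integrate over $t$ and apply Lemma 3(i), recalling that $T(v)\subset I(v_0)$. ∎

### B.5 Proofs of the Lower Bounds in Theorems 1–3

Fix a model $G$ and use the target $g_{\sigma_\lambda}$. In each step, $\lambda$ is chosen independently of $G$. By (4), it suffices to bound $\|\operatorname{err}\|_{L^p(Q)}$ from below.

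**Step 1: The pool size.** Let $k<\infty$. The function $H$ has at most $k$ cells of linearity in $Q$, and they are flat polytopes. Those of volume at least $|Q|/(2k)$ cover at least half of $Q$ and have diameter $\gtrsim k^{-1/D}$. Lemma 4, with $\lambda$ a small multiple of $k^{-1/D}$, gives
$$\mathcal A_p(k,R)\gtrsim k^{-\alpha/D}.$$
The remaining steps hold for every pool size.

**Step 2: Regular cubes.** Put $\rho=24(\overline K+1)A\lambda$. Fix $1\le l\le D$, and consider a slice $Q'$ of $Q$ obtained by fixing the last $D-l$ coordinates. For $z\in\frac12Q'$, let $W_z$ be the $l$-dimensional cube of side $\rho$ centered at $z$. We decrease $\lambda_0$ so that $5W_z\subset Q'$. Define
$$\Omega(z)=\sum_{w\text{ a vertex of }5W_z}\big(H(w)-H(z)\big).$$
If $\ell$ is a supporting affine function of $H$ at $z$, then $\Omega(z)=\sum_w(H-\ell)(w)$. By convexity, $0\le H-\ell\le\Omega(z)$ on $5W_z$.

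A convex $R$-Lipschitz function $\phi$ on the line satisfies
$$\int\big(\phi(s+b)+\phi(s-b)-2\phi(s)\big)\,ds\le2Rb^2.$$
Pairing opposite vertices gives $\int_{\frac12Q'}\Omega\lesssim R\rho^2$. By Markov's inequality, at least half of the centers satisfy
$$\Omega(z)\le\Lambda:=1+CR\lambda^2.$$
We call their cubes *regular*.

Let $W$ be regular and $v\in3W$. The affine function $\ell+\Lambda-s_i$ is nonnegative on $5W$ and at most $\Lambda+\Delta_i(v)$ at $v$. Its gradient along the slice therefore has norm at most $(\Lambda+\Delta_i(v))/\rho$. Applied to the leading experts, this shows that $H-\ell$ is $\Lambda/\rho$-Lipschitz on $3W$. Hence, for every expert $i$ and every $v\in3W$,
$$\operatorname{Lip}(\Delta_i;3W)\le\frac{2\Lambda+\Delta_i(v)}{\rho}.\tag{8}$$

A common lower bound on $\operatorname{avg}_{3W}\operatorname{err}^p$ for all regular cubes gives the same bound on $\int_Q\operatorname{err}^p$, up to a constant. This follows by integrating over the centers and then over the slices.

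**Step 3: The case $m<d$.** Take $l=m$ and apply Lemma 2 to a regular cube $W$.

In case (a), (8) shows that the $m+1$ deficits move by at most $\epsilon/4$ on a ball of radius $\epsilon\rho/(12\Lambda)$ in the slice. They remain below $3\kappa/4$ and pairwise at least $\epsilon/2$ apart. By Lemma 1(ii), $\operatorname{err}$ exceeds a positive constant on this ball. The ball fills a fraction $\gtrsim\Lambda^{-m}$ of $3W$.

In case (b), every tile meeting $\frac12W$ reaches the boundary of $W$, so its diameter is at least $\rho/4\ge6A\lambda$. These tiles cover $\frac12W$. Lemma 4 gives $\operatorname{avg}_W\operatorname{err}\gtrsim\lambda^\alpha$.

For $p<\infty$, the two cases and Jensen's inequality yield
$$\|\operatorname{err}\|_{L^p(Q)}\gtrsim\min\big\{\lambda^\alpha,\ (1+R\lambda^2)^{-m/p}\big\}.$$
Choosing $\lambda=\lambda_0R^{-m/(2m+\alpha p)}$ gives the lower bound $\delta(R)^\alpha$. With $m=\alpha=1$ and the second assertion of Lemma 4, the same argument proves Theorem 1.

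For $p=\infty$, fix $\lambda=\lambda_0$ and take the central cube of each slice, whether regular or not. If (a) holds in one of them, continuity of the deficits gives a set of positive measure in $Q$ on which $\operatorname{err}$ exceeds a fixed constant. Otherwise (b) holds in all of them, and $\int_Q\operatorname{err}\gtrsim1$. In both cases $\|\operatorname{err}\|_\infty\gtrsim1$, independently of $k$ and $R$. This settles $p=\infty$ and proves the second part of Theorem 3.

**Step 4: The case $m\ge d$.** Take $l=1$, and split a regular interval $W$ into equal consecutive pieces $J_0,\dots,J_{\overline K}$. Let $\eta$ be given by Lemma 1 with $\epsilon=1$. If $H$ is affine on some piece, Lemma 4 gives $\operatorname{avg}_W\operatorname{err}\gtrsim\lambda^\alpha$. The same bound holds if $\operatorname{err}>\eta$ throughout $J_0$.

Otherwise choose $v_0\in J_0$ with $\operatorname{err}(v_0)\le\eta$, and let $i$ have the largest score there. By Lemma 1, $|b_i|\le1/4$ and $\Delta^+(v_0)>3\kappa/4$.

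Each of $J_1,\dots,J_{\overline K}$ has a breakpoint of $H$ in its interior. The experts leading just to the right of these breakpoints have strictly increasing slopes, all larger than the slope of $s_i$. All $\overline K$ of them strictly outscore $i$ at the right endpoint of $W$. Thus the continuous piecewise affine function $\Delta^+-\Delta_i$ passes from above $3\kappa/4$ to below $0$.

By (8), $\Delta_i\le2\Lambda$ on $W$. On the set
$$U=\{v\in W:0<\Delta^+(v)-\Delta_i(v)<\tau\},$$
we therefore have $\Delta^+\le3\Lambda$. Applying (8) to $i$ and to the lowest active expert bounds the slope of $\Delta^+-\Delta_i$ on $U$ by $7\Lambda/\rho$ in absolute value. Hence $U$ has length at least $\tau\rho/(7\Lambda)$.

Expert $i$ is active on $U$, and Lemma 3(ii) gives $\operatorname{err}\gtrsim e^{-6\Lambda}$ there. Combining the cases,
$$\|\operatorname{err}\|_{L^1(Q)}\gtrsim\min\{\lambda^\alpha,e^{-7\Lambda}\}.$$
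Choose $\lambda^2=c\log R/R$ with $c$ small. Then $e^{-7\Lambda}\gtrsim R^{-\alpha/4}\gtrsim\lambda^\alpha$, so the error is $\gtrsim(\log R/R)^{\alpha/2}$ for every $p$.

Together with Step 1, this completes the proof of Theorem 2. ∎

## Appendix C. Proof of Theorem 4

The entropy bound counts realizable routing patterns, as in Nguyen et al. (2026). The passage from entropy to risk is a standard likelihood argument; see Zhang (2006). Integrals of conditional densities are taken with respect to $P_X\otimes dy$.

**Step 1: Upper brackets.** Cover $[-2,2]^d$ by a grid of cubes of side $\epsilon$. Put two models in the same class if:

- they have the same number of experts;
- their parameters lie in the same cell of an $\epsilon$-grid;
- they give the same signs to $(\beta_{1i}-\beta_{1j})^\top w$ for all $i,j$ and all grid vertices $w$.

There are $M=O(k^2\epsilon^{-d})$ such linear forms in at most $kd$ variables, and they have at most $(CM)^{kd}$ sign patterns. The number $N$ of classes thus satisfies $\log N\lesssim k\log(kR/\epsilon)$.

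Fix a class. On a cube where each comparison has one sign at all vertices, every member of the class selects the same experts. There the densities differ by at most $C\epsilon\Phi(y)$, where $\Phi$ is a fixed integrable envelope for the Gaussian densities and their parameter derivatives.

Each remaining cube meets one of at most $k^2$ hyperplanes, so these cubes have total volume $O(k^2\epsilon)$. On them, all densities are at most $\Phi$.

Taking $\epsilon=c/(kn)^2$, we obtain functions $U_1,\dots,U_N$ with $\log N\lesssim k\log(nkR)$ such that each model satisfies $g_G\le U_j$ and $\int(U_j-g_G)\le n^{-2}$ for some $j$.

**Step 2: Risk bound.** Put $\mathcal I_j=\int\sqrt{U_jg_*}$ and
$$Z_j=\frac12\sum_{l=1}^n\log\frac{U_j}{g_*}(X_l,Y_l)-n\log \mathcal I_j.$$
Since $\mathbb Ee^{Z_j}=1$, Jensen's inequality gives $\mathbb E\max_jZ_j\le\log N$. For the bracket of $\widehat G_n$, the Cauchy–Schwarz inequality gives
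$$\mathcal I_j\le1-\mathcal L_2^2(g_{\widehat G_n},g_*)+1/n.$$
Comparing the likelihood of $\widehat G_n$ with that of any fixed $G\in\mathcal O_k(R)$ now yields
$$\mathbb E\,\mathcal L_2^2(g_{\widehat G_n},g_*)\le\frac12\,\mathbb E_X\mathrm{KL}\big(g_*(\cdot|X)\,\|\,g_G(\cdot|X)\big)+\frac{\log N+2}{n}.$$
Bounds (6) and (7), with the scale chosen in Step 5 of Appendix A, prove the first assertion. Substituting the stated $k$ and $R$ gives the upper bound in the second.

**Step 3: Optimality.** By Theorem 2, every estimator with values in $\mathcal O_\infty(R)$ has worst-case risk $\gtrsim\delta(R)^{2\alpha}$.

The class $\mathcal H_\alpha$ also contains the regression models $f(y|b(u),1)$ with $b$ in a Hölder ball, obtained by making all components equal. On this subclass, $\mathcal L_2$ is comparable to the $L^2$ distance between regression functions. For Gaussian regression over an $\alpha$-Hölder ball in $D$ variables, with design density bounded above and away from zero, the minimax squared $L^2$ risk is $\gtrsim n^{-2\alpha/(2\alpha+D)}$ (Stone, 1982). Applying this in a chart of the sphere gives the same lower bound here. The larger of the two lower bounds has the stated exponent. ∎
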